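# Dynamic Pricing under Arbitrary Demand Uncertainty: When Is Complete Learning Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic pricing over a continuum of prices when the demand model belongs to a known family, which may be infinite and nonparametric. A policy achieves complete learning if its regret is bounded under every model of the family. Under standard regularity conditions, we determine exactly which families admit such a policy. The criterion is a system of linear inequalities on pairs of models, and it involves the demand curves only at the candidate optimal prices. We also show that exploration prices are never needed. Whatever regret $R$ a policy has under each model, Thompson sampling with a suitable prior has regret $e^{O(1+R)}$ under that model. The constants do not depend on the number of models, the number of prices, or the horizon, and the exponential is sharp. Under a margin condition it improves to a constant factor. The criterion then gives the order of the minimax regret, which can lie strictly between bounded and logarithmic.

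## I. Introduction

A seller who posts prices to successive customers learns about demand only from their decisions to buy. The cost of this learning is measured by regret, the expected revenue lost relative to a seller who knows the demand model. In most formulations regret grows without bound. For some families of demand models, however, the total cost of learning is finite. This is called *complete learning*. We determine when it is possible and what a policy must do to achieve it.

### A. Dynamic Pricing as a Bandit with Dependent Arms

Rothschild [1] and McLennan [2] showed that an optimal Bayesian seller who discounts the future may settle on a wrong price. For two candidate models, Harrison, Keskin and Zeevi [3] obtained bounded regret by keeping a myopic policy away from the price at which the demand curves cross.

Tehrani, Zhai and Zhao [4] treated $N$ models as a bandit whose dependent arms are the $N$ optimal prices. Their likelihood ratio test (LRT) policy offers the optimal price of the most likely model. It has bounded regret when each optimal price distinguishes every two models, and it needs only the table of demands at those prices. They also introduced exploration prices, which need more knowledge of the curves and lower the regret in simulations. In contrast, Broder and Rusmevichientong [5] gave a one-parameter family in which every price is informative and yet regret must grow logarithmically.

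This leaves two questions. Which families, finite or not, permit complete learning? And how much can a seller gain by going beyond the optimal prices and their table?

### B. Main Results

We answer both questions for Lipschitz demand models with nondegenerate revenue maxima. Let $x_\theta$ be the optimal price of the demand model $\rho_\theta$.

Complete learning is possible if and only if there are nonincreasing integrable functions $f_\theta\ge0$ on $(0,\infty)$ such that
$$
(x_\theta-x_{\theta'})^2\le f_\theta(t)+e^{\,t\,(\rho_\theta(x_\theta)-\rho_{\theta'}(x_\theta))^2}f_{\theta'}(t)\qquad\text{for all }\theta,\theta',t
$$
(Theorem 4). Thus the table used in [4] decides the question for every family. No assumption is made on the cardinality or dimension of the family. One consequence is that complete learning is impossible whenever the optimal prices fill a set of positive length.

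For the second question we study Thompson sampling [6], the randomized version of the LRT policy. It offers only candidate optimal prices and uses only their table. With a suitable prior, its regret under each model is at most exponential in that of any given policy (Theorems 1 and 3). It therefore achieves complete learning whenever any policy does. The exponential gap already occurs with two models.

If each optimal price distinguishes its model from any other in proportion to the distance between their optimal prices, the gap is only a constant factor (Theorem 2). Thompson sampling is then order-optimal for every prior and every horizon. We use this to compute minimax rates such as $\log\log T$.

### C. Related Work

Within the non-Bayesian framework, the logarithmic term of the regret of a structured bandit is described by Agrawal, Teneketzis and Anantharam [7] and by Graves and Lai [8]. Its vanishing does not by itself give bounded regret. Bubeck, Perchet and Rigollet [9] obtained bounded regret from knowledge of the optimal value. Lattimore and Munos [10] gave a sufficient margin condition for finitely many arms and an arbitrary parameter set, together with lower bounds. Jun and Zhang [11] obtained bounded regret whenever it is possible for finite classes. The success of greedy policies was characterized by Slivkins, Xu and Zuo [12] and, in finite partial monitoring, by Karajgikar, Borrero and Vogiatzis [13].

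The results in [9]–[13] concern finitely many arms. With a continuum of prices, regret can also diverge through the accumulation of ever smaller errors, and our criterion captures this. General bounds based on the decision-estimation coefficient [14] allow such action sets, but they involve the horizon and the size of the model class.

Within the Bayesian framework, Bubeck and Liu [15] proved bounded regret for Thompson sampling in the setting of [9]. Sellke and Valiant [16], settling a conjecture of Guha and Munagala [17], showed that with *independent* arms it makes at most twice as many mistakes as any policy. With dependent arms it can be far from optimal, as the examples of Russo and Van Roy [18] show. Theorem 1 determines how far.

Several of our tools are borrowed. The lower bounds start from the two-point change of measure, as in [9], [10]. The symmetry between the true and the sampled model is that of [19]. The criterion resembles fractional Hajłasz gradients [20]. Lemma 5 adapts the well-separated pair decomposition [21], Lemma 6 uses the fixed-point map of Nash [22], and Lemma 7 uses prediction by a mixture as in [23].

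## II. Problem Statement

Prices belong to a compact metric space $(\mathcal P,D)$ of diameter at most $1$. Each sale attempt has one of $M\ge2$ outcomes. For a single product, $\mathcal P$ is an interval and the outcomes are success and failure.

A model $\theta$ in a known family $\Theta$ specifies a probability vector $\rho_\theta(p)$ on the outcomes, an expected revenue $r_\theta(p)$, and an optimal price $x_\theta$. We write $\|\cdot\|$ for the maximum norm and assume the following.

**(A1)** There are $\kappa>0$ and $L\ge1$ such that, for all $\theta,p,p'$, every entry of $\rho_\theta(p)$ is at least $\kappa$ and $\|\rho_\theta(p)-\rho_\theta(p')\|\le L\,D(p,p')$.

**(A2)** For each $\theta$ there is $c_\theta<\infty$ such that, for all $p$,
$$c_\theta^{-1}D(p,x_\theta)^2\le r_\theta(x_\theta)-r_\theta(p)\le c_\theta D(p,x_\theta)^2 .$$

Condition (A2) holds for a smooth revenue function on a box whose maximum is unique, interior and nondegenerate. It also holds for any finite set of arms with a unique best arm, if $D$ is the discrete metric. In that case we may take $L=1$.

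A policy $a$ chooses $p_t$, possibly at random, from the earlier prices and outcomes, and then observes $o_t\sim\rho_\theta(p_t)$. For $T\in\{1,2,\dots,\infty\}$, define
$$
S^a_\theta(T)=\mathbb E^a_\theta\sum_{t=1}^T D(p_t,x_\theta)^2 .
$$
By (A2), the regret under $\theta$ is within a factor $c_\theta$ of $S^a_\theta(T)$, so we state all bounds in terms of $S$. This is the only use of (A2). For the discrete metric, $S$ is the expected number of suboptimal plays. A policy achieves **complete learning** if $S^a_\theta(\infty)<\infty$ for every $\theta\in\Theta$.

Let $y_\theta=\rho_\theta(x_\theta)$, and define
$$
\varepsilon(\theta,\theta')=D(x_\theta,x_{\theta'}),\qquad d(\theta,\theta')=\|\rho_\theta(x_\theta)-\rho_{\theta'}(x_\theta)\| .
$$
We abbreviate these to $\varepsilon$ and $d$. Note that $d$ is not symmetric. By (A1),
$$
\big|\,d(\theta,\theta')-\|y_\theta-y_{\theta'}\|\,\big|\le L\varepsilon,\qquad d(\theta',\theta)\le d(\theta,\theta')+2L\varepsilon. \tag{1}
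$$

We call $\mathcal P$ *$k$-dimensional* if it lies in a unit cube of $\mathbb R^k$ and $D$ is the maximum metric. The letters $c,C$ denote positive constants that depend only on $\kappa$, $L$ and, where it appears, $k$. They may change from line to line. Note that $M\le1/\kappa$.

We use the chain rule for the Kullback–Leibler divergence $I$, and two standard bounds:
$$
I(P\|Q)\le\|P-Q\|^2/\kappa^2\quad\text{if all entries of }Q\text{ are at least }\kappa, \tag{2}
$$
$$
Q(E)\ge\tfrac14e^{-2I(P\|Q)}\quad\text{for every event }E\text{ with }P(E)\ge\tfrac12 . \tag{3}
$$
The first follows from $I\le\chi^2$, and the second from $I(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

## III. The Bayesian Approach

In this section $\Theta$ is finite, unless stated otherwise, and $\mu$ is a prior giving positive mass to each model. No bound will depend on $|\Theta|$.

### A. The Thompson Sampling Policy

At time $t$, the policy draws a model $\theta_t$ from the posterior
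$$
\mu_t(\theta)\propto\mu(\theta)\prod_{s<t}\rho_\theta(p_s)(o_s)
$$
and offers $p_t=x_{\theta_t}$. We write $S^\mu_\theta(T)$ for its loss under $\theta$, and $B(\mu,T)=\sum_\theta\mu(\theta)S^\mu_\theta(T)$.

Let $\theta_0\sim\mu$ denote the true model. Given the history before time $t$, the models $\theta_0$ and $\theta_t$ are independent with law $\mu_t$. We refer to this property as *symmetry*.

**Theorem 1.** *For every policy $a$ and every $T\le\infty$,*
$$
B(\mu,T)\le\sum_\theta\mu(\theta)\exp\{C(1+S^a_\theta(T))\},
$$
*where $C$ depends only on $\kappa$ and $L$.*

The bound becomes linear under the following margin condition, in which $\Lambda\ge1$:
$$
\varepsilon(\theta,\theta')\le\Lambda\,d(\theta,\theta')\quad\text{for all }\theta,\theta'. \tag{4}
$$

**Theorem 2.** *If $\mathcal P$ is $k$-dimensional and (4) holds, then for every policy $a$ and every $T\le\infty$,*
$$
B(\mu,T)\le C\Lambda^C\Big(1+\sum_\theta\mu(\theta)S^a_\theta(T)\Big).
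$$

In particular, $a$ may be the Bayes-optimal policy. Theorem 2 is proved in the Appendix. We prove Theorem 1 by extracting deterministic inequalities from $a$, and then bounding the loss of Thompson sampling from those inequalities alone.

### B. Loss Profiles and Budgets

In this subsection $\Theta$ may be infinite. A **loss profile** for horizon $T$ is a family of nonincreasing functions $f_\theta:(0,\infty)\to[0,\infty)$, with $F_\theta=\int_0^\infty f_\theta<\infty$, such that
$$
\varepsilon(\theta,\theta')^2\le f_\theta(t)+e^{t\,d(\theta,\theta')^2}f_{\theta'}(t)\qquad\text{for all }\theta,\theta'\text{ and real }0<t\le T. \tag{5}
$$
One may read $f_\theta(t)$ as the loss under $\theta$ at time $t$, and (5) as the testing constraint faced by a seller who observes demand only at $x_\theta$. A general policy can buy further information at other prices, in an amount proportional to its regret. The next definition allows for this.

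A **budget** for horizon $T$, with exponent $k\ge0$, consists of integers $n_\theta\ge1$ and nonincreasing functions $m_\theta\ge0$ with $\int_0^\infty m_\theta\le n_\theta$, subject to two conditions.

**(B1)** For all $\theta,\theta'$ and real $0<t\le T$, if $\varepsilon^2>m_\theta(t)$, then $\varepsilon^2\le e^{n_\theta+td^2}m_{\theta'}(t)$.

**(B2)** Let $n\ge1$, $0<\eta\le R$ and $T\eta^2\ge n$. Consider a set of models with $n_\theta\le n$, any two of which satisfy $\|y_\theta-y_{\theta'}\|\le\eta$ and $\eta\le\varepsilon\le R$. Then the set has at most $e^n(2R/\eta)^k$ elements.

By monotonicity, $m_\theta(t)\le n_\theta/t$.

**Lemma 1.** *If $S_\theta=S^a_\theta(T)$ is finite for all $\theta$, there is a budget with exponent $0$ and $n_\theta\le C(1+S_\theta)$.*

*Proof.* Put $A=16L^2/\kappa^2$ and $n_\theta=\lceil32A(1+S_\theta)\rceil$. For $t>0$, let $u=\lceil t/A\rceil$ and
$$
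m_\theta(t)=16\sum_{u/2<s\le T}\frac{\mathbb E_\theta D(p_s,x_\theta)^2}{s}.
$$
Each $s$ occurs for fewer than $2s$ values of $u$, so $\int m_\theta\le32AS_\theta$.

For $t\le T$, let $q$ be the price offered at an independent uniformly chosen period in $(u/2,u]$. It depends on at most $u-1<t/A$ outcomes, and $\mathbb E_\theta D(q,x_\theta)^2\le m_\theta(t)/8$. Hence, for $z>0$,
$$
\Pr{}_\theta\{D(q,x_\theta)\ge z/2\}\le m_\theta(t)/(2z^2). \tag{6}
$$

To prove (B1), note that $\|\rho_\theta(p)-\rho_{\theta'}(p)\|\le d+2LD(p,x_\theta)$. By (2) and the chain rule, the divergence $I$ of the law of $q$ under $\theta$ from its law under $\theta'$ satisfies
$$
2I\le\kappa^{-2}\big(4td^2/A+16L^2S_\theta\big)\le td^2+AS_\theta .
$$
If $\varepsilon^2>m_\theta(t)$, the event $\{D(q,x_\theta)<\varepsilon/2\}$ has probability at least $1/2$ under $\theta$. On this event $D(q,x_{\theta'})\ge\varepsilon/2$. So (3) and (6) give
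$$
\tfrac14e^{-td^2-AS_\theta}\le m_{\theta'}(t)/(2\varepsilon^2),
$$
which implies (B1).

To prove (B2), take $t=n/\eta^2$. By (6), each member $\theta$ of the set has $\Pr_\theta\{D(q,x_\theta)<\eta/2\}\ge1/2$. Let $\bar y$ be the vector $y$ of one member. Let $Q$ be the law of $q$ when the outcomes are i.i.d. with law $\bar y$, whatever the prices. Since $\|\rho_\theta(p)-\bar y\|\le\eta+LD(p,x_\theta)$, the divergence from $Q$ now satisfies $2I\le n/4+AS_\theta/4\le n/2$. By (3), the open ball of radius $\eta/2$ about each $x_\theta$ has $Q$-probability at least $e^{-n/2}/4\ge e^{-n}$. These balls are disjoint, so there are at most $e^n$ of them. ∎

The extra term $n_\theta$ in (B1) can be removed at an exponential cost. It is essential that each model pays only for its own budget.

**Lemma 2.** *Every budget yields a loss profile for the same horizon with $F_\theta\le e^{13L^2n_\theta}$.*

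*Proof.* Put $g_\theta(t)=e^{10L^2n_\theta}m_\theta(te^{-2n_\theta})$. We claim that, for $t\le T$,
$$
\varepsilon^2\le g_\theta(t)+e^{2td^2}g_{\theta'}(t).
$$
Write $n=n_\theta$ and $n'=n_{\theta'}$. The claim is clear unless $\varepsilon^2$ exceeds both $m_\theta(t)$ and $m_{\theta'}(t)$, so assume that it does. Then (B1) gives $\varepsilon^2\le e^{n+td^2}m_{\theta'}(t)$. This proves the claim if $n\le n'+td^2$.

Suppose instead that $n>n'+td^2$. The same inequality gives $t\varepsilon^2\le ne^{2n}$. Thus $u=\min\{t,n/\varepsilon^2\}$ is at least $te^{-2n}$. Moreover $m_{\theta'}(u)<\varepsilon^2$: this was assumed if $u=t$, and otherwise $m_{\theta'}(u)\le n'/u<\varepsilon^2$. Apply (B1) to the pair $(\theta',\theta)$ at time $u$. By (1), its exponent is at most
$$
n'+2td^2+8L^2u\varepsilon^2\le10L^2n .
$$
Hence $\varepsilon^2\le e^{10L^2n}m_\theta(u)\le g_\theta(t)$, and the claim follows.

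The functions $f_\theta(t)=g_\theta(t/2)$ satisfy (5), and $F_\theta\le2n_\theta e^{(10L^2+2)n_\theta}\le e^{13L^2n_\theta}$. ∎

### C. The Regret of Thompson Sampling

Call a pair of models **close** if $\|y_\theta-y_{\theta'}\|<16L\varepsilon(\theta,\theta')$. Its **scale** is the number $r\in\{1,\frac12,\frac14,\dots\}$ with $r/2<\varepsilon\le r$. Let
$$
K=\sum_{t\le T}\mathbb E\big[\varepsilon(\theta_0,\theta_t)^2\,\mathbf 1\{(\theta_0,\theta_t)\text{ is close}\}\big].
$$
We first deal with the pairs that are not close.

**Lemma 3.** *For every loss profile, $B(\mu,T)\le C\big(1+K+\sum_\theta\mu(\theta)F_\theta\big)$.*

*Proof.* Let $\ell\in\{1,2,4,\dots\}$, and let $t\le T$ lie in $[2\ell,4\ell)$. Let $\hat y$ be the empirical distribution of the outcomes in periods $\ell,\dots,2\ell-1$. With sums over these periods, define for every model
$$
\xi_\theta=\Big\|\hat y-\frac1\ell\sum_s\rho_\theta(p_s)\Big\|,\qquad
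\sigma_\theta^2=\frac1\ell\sum_sD(p_s,x_\theta)^2,\qquad
\Phi_\theta=\frac{\sigma_\theta^2}{16}+e^{\ell\xi_\theta^2}f_\theta(\ell/25).
$$
Then $\|\hat y-y_\theta\|\le\xi_\theta+L\sigma_\theta$.

Consider a pair that is not close, named so that $y_\theta$ is at least as far from $\hat y$ as $y_{\theta'}$ is. We have
$$
16L\varepsilon\le\|y_\theta-y_{\theta'}\|\le4\max\{\xi_\theta,L\sigma_\theta\}.
$$
If the maximum is $L\sigma_\theta$, then $\varepsilon^2\le\sigma_\theta^2/16$. Otherwise (1) gives $d(\theta',\theta)\le5\xi_\theta$, and we apply (5) to $(\theta',\theta)$ at time $\ell/25$. In both cases $\varepsilon^2\le\Phi_\theta+\Phi_{\theta'}$.

The function $\Phi$ is determined by the history before $t$. By symmetry, pairs that are not close therefore contribute at most $2\,\mathbb E\Phi_{\theta_0}$ in period $t$.

Under $\theta$, the Azuma–Hoeffding inequality gives $\Pr_\theta\{\xi_\theta\ge z\}\le2Me^{-2\ell z^2}$, so $\mathbb E_\theta e^{\ell\xi_\theta^2}\le1+2M$. Monotonicity gives $\sum_\ell\ell f_\theta(\ell/25)\le50F_\theta$. Each $\ell$ serves at most $2\ell$ periods, and the blocks $[\ell,2\ell)$ are disjoint. Summing up to any finite $T'\le T$ yields
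$$
B(\mu,T')\le1+K+\tfrac14B(\mu,T')+200(1+2M)\sum_\theta\mu(\theta)F_\theta .
$$
Rearrange, and let $T'$ increase to $T$. ∎

We treat close pairs in groups. Two disjoint nonempty sets $V,V'$ of models are **$\delta$-separated** if the following holds at the optimal price $p$ of every model in $V\cup V'$: each mixture of $\{\rho_\theta(p):\theta\in V\}$ is at distance at least $\delta$ from each mixture of $\{\rho_\theta(p):\theta\in V'\}$.

**Lemma 4.** *If $V,V'$ are $\delta$-separated, then*
$$
\sum_{t\ge1}\Pr\{\theta_0\in V,\ \theta_t\in V'\}\le\frac4{\delta^2}\,\mu(V)\log\Big(1+\sqrt{\mu(V')/\mu(V)}\Big).
$$

*Proof.* Condition on $\theta_0\in V$, and put $Z_t=\mu_t(V')/\mu_t(V)$. Given the history and $\theta_t$, let $P$ and $Q$ be the posterior mixtures of $\rho_\theta(p_t)$ over $V$ and $V'$. Then $o_t\sim P$ and $Z_{t+1}=Z_tQ(o_t)/P(o_t)$.

Let $h=1-\sum_o\sqrt{P(o)Q(o)}$. The total variation distance is at most $\sqrt{2h}$, so $h\ge\|P-Q\|^2/2$. By Jensen's inequality, the conditional mean of $\log(1+\sqrt{Z_{t+1}})$ is at most
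$$
\log\big(1+(1-h)\sqrt{Z_t}\big)\le\log\big(1+\sqrt{Z_t}\big)-\frac{h\sqrt{Z_t}}{1+\sqrt{Z_t}} .
$$
With probability $\mu_t(V)(1+Z_t)$ the sample lies in $V\cup V'$, and then $h\ge\delta^2/2$. Also $(1+Z)\sqrt Z/(1+\sqrt Z)\ge Z/2$ for all $Z\ge0$. Hence, given the history, the nonnegative quantity $\log(1+\sqrt{Z_t})$ decreases in expectation by at least $\delta^2\mu_t(V')/4$. Sum over $t$ and multiply by $\mu(V)$. ∎

**Lemma 5.** *Fix $\Theta'\subseteq\Theta$, a scale $r$ and $\Lambda\ge1$. Put $\delta=r/(8\Lambda)$ and $\eta=\delta/(4L)$. Suppose that $d\ge2\delta$ for all pairs in $\Theta'$ with $\varepsilon\ge r/4$. Suppose also that every subset of $\Theta'$ whose distinct members satisfy $\|y_\theta-y_{\theta'}\|\le\eta$ and $\eta\le\varepsilon\le4r$ has at most $J$ elements. Then there is a list of $\delta$-separated pairs $(V,V')$ of subsets of $\Theta'$ such that:*

*(a) every close pair of scale $r$ in $\Theta'$ lies in some $V\times V'$;*

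*(b) each model occurs in at most $C\Lambda^MJ$ entries of the list;*

*(c) if $\theta\in V$ and $\theta'\in V'$, then $\varepsilon\ge r/4$, and both $d(\theta,\theta')$ and $d(\theta',\theta)$ are at most $19Lr$.*

*Proof.* Group the models by the cube of side $\eta$, in a fixed grid of $\mathbb R^M$, that contains $y_\theta$. In each group choose a maximal set of *centers* whose optimal prices are at mutual distance at least $\eta$. Assign each model to a center of its group whose optimal price is within $\eta$ of its own. This partitions $\Theta'$ into cells.

Call an ordered pair of cells $(U,U')$ *linked* if $U\times U'$ contains a close pair of scale $r$. Since $\eta\le r/32$, every pair in $U\times U'$ then satisfies
$$
r/4\le\varepsilon\le2r,\qquad\|y_\theta-y_{\theta'}\|\le17Lr .
$$
With (1), this gives the bounds in (c). The cells linked to a given cell lie in at most $(34Lr/\eta+2)^M$ groups, and each group contains at most $J$ of their centers.

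Let $(U,U')$ be linked, and let $\zeta$ be the center of $U'$. Each $\theta\in U$ has $d(\zeta,\theta)\ge2\delta$. Label it by an outcome $o$ and a sign $s$ such that
$$
s\,(\rho_\theta(x_\zeta)-y_\zeta)(o)\ge2\delta .
$$
Let $p$ be the optimal price of any member of $U'$. Then $s\,(\rho_\theta(p)-y_\zeta)(o)\ge2\delta-L\eta$, whereas $\|\rho_{\theta'}(p)-y_\zeta\|\le3L\eta$ for all $\theta'\in U'$. So at $p$, mixtures over one label class of $U$ differ from mixtures over $U'$ by at least $2\delta-4L\eta=\delta$.

Label the members of $U'$ in the same way, using the center of $U$. Any label class of $U$ and any label class of $U'$ are then $\delta$-separated. List all such pairs of nonempty classes, over all links. Property (a) is immediate, and (b) holds because there are only $2M$ labels. ∎

**Proposition 1.** *If there is a budget with exponent $k$ for horizon $T$, then $B(\mu,T)\le\sum_\theta\mu(\theta)e^{Cn_\theta}$.*

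*Proof.* By Lemmas 2 and 3, it suffices to bound $K$. By symmetry, $K\le2\sum_nK_n$, where $K_n$ is the part of $K$ on which $n_{\theta_0}=n\ge n_{\theta_t}$. Fix $n$, and put
$$
\Theta'=\{\theta:n_\theta\le n\},\qquad w_n=\mu\{\theta:n_\theta=n\},\qquad\Lambda=e^n .
$$
At scale $r$, let $\delta=r/(8e^n)$ and $\eta=r/(32Le^n)$, as in Lemma 5.

*Small scales.* If $T\eta^2<n$, then $Tr^2\le e^{Cn}$. All such scales together contribute at most $e^{Cn}w_n$ to $K_n$. From now on, assume $T\eta^2\ge n$.

*The hypotheses of Lemma 5.* A pair in $\Theta'$ with $\varepsilon\ge r/4$ has $T\varepsilon^2>e^{2n}$. If it had $d<e^{-n}\varepsilon$, we could choose $t\le T$ with $t\varepsilon^2>e^{2n}$ and $td^2\le1$. But (B1) gives $t\varepsilon^2\le ne^{n+1}\le e^{2n}$ for such $t$, a contradiction. Hence $d\ge e^{-n}\varepsilon\ge2\delta$. By (B2), Lemma 5 applies with $J=e^n(8r/\eta)^k\le e^{Cn}$.

*The number of scales.* Suppose $\theta$ occurs in the list for scale $r$. Let $\theta'$ belong to the opposite set of that entry, and put $t=32n/r^2\le T$. By (c), $m_{\theta'}(t)\le r^2/32<\varepsilon^2$. Applying (B1) to $(\theta',\theta)$ and using (c) again gives $m_\theta(t)\ge e^{-Cn}r^2/16$. Therefore
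$$
\int_{t/2}^tm_\theta\ge ne^{-Cn}.
$$
These intervals are disjoint for different scales, and $\int m_\theta\le n$. So $\theta$ occurs at no more than $e^{Cn}$ scales. By (b), each model occurs in at most $e^{C_1n}$ entries over all scales together, for some constant $C_1$.

*Summation.* Replace each $V$ by its subset on which $n_\theta=n$, and discard the entry if this subset is empty. For $0<\lambda\le1$ we have $\log(1+\sqrt Z)\le\log(2/\lambda)+\lambda Z$. By Lemma 4, an entry therefore contributes at most
$$
256\,e^{2n}\big[\mu(V)\log(2/\lambda)+\lambda\,\mu(V')\big]
$$
to $K_n$. Take $\lambda=e^{-(C_1+3)n}$ and sum over the entries. This gives $K_n\le e^{Cn}w_n+256e^{-n}$. Summing over $n$ completes the proof. ∎

*Proof of Theorem 1.* If some $S^a_\theta(T)$ is infinite, there is nothing to prove. Otherwise combine Lemma 1 and Proposition 1. ∎

## IV. The Non-Bayesian Approach

We now let $\Theta$ be arbitrary and seek guarantees under every model. Identify $\theta$ with the pair $(\rho_\theta,x_\theta)$, and let $\overline\Theta$ be the closure of $\Theta$ under uniform convergence. By the Arzelà–Ascoli theorem, $\overline\Theta$ is compact. Its members satisfy (A1), so Thompson sampling is defined for every Borel prior on $\overline\Theta$. The prior is now only a parameter of the policy.

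**Lemma 6.** *Let $b_\theta$, $\theta\in\Theta$, be real numbers. Suppose that $B(\mu,T)\le\sum_\theta\mu(\theta)b_\theta$ for every finitely supported prior $\mu$ on $\Theta$. Then there is a prior $\nu$ on $\overline\Theta$ with $S^\nu_\theta(T)\le b_\theta$ for all $\theta\in\Theta$.*

*Proof.* Fix a finite $T'\le T$, and give priors the weak topology. The loss $S^\nu_\theta(T')$ is a finite sum, over outcome sequences, of integrals with respect to $\nu^{\otimes T'}$. The integrands are continuous in $(\theta,\nu,\theta_1,\dots,\theta_{T'})$, because the posterior normalizing constants are at least $\kappa^{T'}$. Hence $S^\nu_\theta(T')$ is jointly continuous in $(\theta,\nu)$.

For a finite $W\subseteq\Theta$ and a prior $\nu$ on $W$, put $g_\theta(\nu)=\max\{S^\nu_\theta(T')-b_\theta,0\}$ and $g(\nu)=\sum_{\theta\in W}g_\theta(\nu)$. By Brouwer's theorem, the map
$$
\nu(\theta)\mapsto\frac{\nu(\theta)+g_\theta(\nu)}{1+g(\nu)}
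$$
has a fixed point, at which $g_\theta(\nu)=\nu(\theta)g(\nu)$. If $g(\nu)>0$, then $S^\nu_\theta(T')>b_\theta$ throughout the support of $\nu$, contrary to the hypothesis. So $S^\nu_\theta(T')\le b_\theta$ for all $\theta\in W$.

The closed sets $\{\nu:S^\nu_\theta(T')\le b_\theta\}$, indexed by $\theta\in\Theta$ and finite $T'\le T$, thus have the finite intersection property. The space of priors on $\overline\Theta$ is compact, so these sets have a common point. ∎

**Theorem 3.** *For every family $\Theta$, every policy $a$ and every $T\le\infty$, there is a prior $\nu$ on $\overline\Theta$ such that*
$$
S^\nu_\theta(T)\le\exp\{C(1+S^a_\theta(T))\}\qquad\text{for all }\theta\in\Theta,
$$
*where $C$ depends only on $\kappa$ and $L$. If $\mathcal P$ is $k$-dimensional and (4) holds, the right-hand side can be replaced by $C\Lambda^C(1+S^a_\theta(T))$.*

*Proof.* Apply Lemma 6 to the models with $S^a_\theta(T)<\infty$, using Theorem 1 or Theorem 2. ∎

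Theorems 1 and 2 also extend to all Borel priors on $\overline\Theta$. For finite $T$, both sides are continuous in the prior and finitely supported priors are dense. The case $T=\infty$ follows by monotone convergence.

## V. Complete Learning under Arbitrary Demand Uncertainty

Theorem 3 with $T=\infty$ shows that Thompson sampling learns completely whenever any policy does. We now identify the families for which this happens. Let
$$
\mathcal V(T)=\inf_a\sup_\theta S^a_\theta(T),\qquad\mathcal G(T)=\inf_f\sup_\theta F_\theta ,
$$
where the second infimum is over loss profiles for horizon $T$.

**Theorem 4.** *Let $\mathcal P$ be $k$-dimensional, and let $\Theta$ be any family satisfying (A1) and (A2). The following are equivalent.*

*(i) Some policy achieves complete learning.*

*(ii) There is a loss profile for $T=\infty$.*

*(iii) Thompson sampling with some prior on $\overline\Theta$ achieves complete learning.*

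*Moreover, $\mathcal V(\infty)$ is finite if and only if $\mathcal G(\infty)$ is finite. Under (4), the quantities $1+\mathcal V(T)$ and $1+\mathcal G(T)$ agree up to a factor $C\Lambda^C$ for every $T\le\infty$.*

*Proof.* Lemmas 1 and 2 show that (i) implies (ii), with $F_\theta\le e^{C(1+S^a_\theta(\infty))}$.

Given (ii), put $m_\theta=2f_\theta$ and $n_\theta=\lceil1+2F_\theta\rceil$. Then (5) implies (B1). Condition (B2) holds with exponent $k$, because a subset of $\mathbb R^k$ with mutual distances in $[\eta,R]$ has at most $(1+R/\eta)^k$ points. This budget restricts to every finite subfamily. Proposition 1 and Lemma 6 give a prior with $S^\nu_\theta(\infty)\le e^{C(1+F_\theta)}$ for all $\theta$. This proves (iii), which trivially implies (i).

The two bounds just obtained prove the statement about $\mathcal V(\infty)$ and $\mathcal G(\infty)$. The last statement follows from Lemma 6 and from Lemmas 7 and 8 in the Appendix. ∎

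A pair with $\varepsilon>0$ and $d=0$ rules out (ii). If instead $d\ge\delta>0$ whenever $\varepsilon>0$, as under the assumption of [4], then $f_\theta(t)=e^{-t\delta^2}$ is a loss profile. For infinite families there is a further obstruction, which is present however informative the prices are.

**Corollary 1.** *For a single product, complete learning is possible only if $\{x_\theta:\theta\in\Theta\}$ has Lebesgue measure zero.*

*Proof.* Take the budget of Lemma 1 and the profile of Lemma 2, with $T=\infty$. Each $f_\theta$ is nonincreasing and integrable, so $tf_\theta(t)\to0$. Fix $n$ and $\gamma>0$. The sets
$$
\Theta_j=\{\theta:\ n_\theta\le n,\ \ tf_\theta(t)\le\gamma^2\text{ for all }t\ge j^2\}
$$
increase to $\{\theta:n_\theta\le n\}$.

Put $\eta=1/j$. Split $\Theta_j$ into $j$ parts, according to the interval of length $\eta$ that contains the sale probability at $x_\theta$. By (B2), the optimal prices of each part are covered by at most $e^n$ intervals of radius $\eta$. Two models in the same part and the same interval have $d\le3L\eta$. Then (5) at $t=j^2$ gives $\varepsilon\le C\gamma\eta$.

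The optimal prices of $\Theta_j$ therefore have outer measure at most $je^n\cdot C\gamma\eta=C\gamma e^n$. Outer measure is continuous along increasing unions. Let $j\to\infty$ and then $\gamma\to0$, and take the union over $n$. ∎

## VI. Examples

Both examples have a single product and $\mathcal P=[1,2]$. We specify the revenue $r(p)$, so that the sale probability is $r(p)/p$. All demand curves are decreasing, and (A1) and (A2) hold with absolute constants.

### A. Exploration Prices Can Give an Exponential Gain

For $0<h\le1/10$, let
$$
r_0(p)=\tfrac12-\tfrac1{20}(p-1)^2,\qquad r_1(p)=\tfrac12-\tfrac1{10}(p-1-h)^2 .
$$
At the optimal prices $1$ and $1+h$, the sale probabilities differ by between $h^2/22$ and $h^2/10$. At $p=2$ they differ by more than $1/100$.

Consider any policy confined to the two optimal prices. By (2) and (3), in each of the first $h^{-4}$ periods its error probabilities under the two models sum to at least $c$. Each error costs $h^2$, so $S_0(\infty)+S_1(\infty)\ge ch^{-2}$.

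Now offer $p=2$ for $j$ periods, and afterwards offer the optimal price of the more likely model, using all the data. In each period, the square root of the likelihood ratio of the false model is multiplied in conditional mean by at most $1-z^2/2$, where $z$ is the difference in sale probabilities. The error probability after $j+t$ observations is therefore at most $e^{-cj-cth^4}$. Taking $j=\lceil C\log(1/h)\rceil$ gives $S_i(\infty)\le C\log(1/h)$ for both models.

The exponential in Theorems 1 and 3 is thus unavoidable for every policy that uses only the optimal prices.

### B. Rates between Bounded and Logarithmic

Fix $1\ge\lambda_1\ge\lambda_2\ge\dots>0$. For each binary sequence $b$, let
$$
x_b=1+\sum_{i\ge1}b_i\lambda_i4^{-i},\qquad v_b=\tfrac13+\sum_{i\ge1}b_i4^{-i},\qquad r_b(p)=v_b-\tfrac1{10}(p-x_b)^2 .
$$
Suppose $b$ and $b'$ first differ at position $i$. Then $4^i|v_b-v_{b'}|$ and $4^i\varepsilon/\lambda_i$ lie in $[2/3,4/3]$. The quadratic terms of $r_b$ and $r_{b'}$ differ by at most $\varepsilon/5$, so *every price distinguishes every two models*. Also $d=|v_b-v_{b'}+\varepsilon^2/10|/x_b$, which gives $4^id\in[1/3,2]$. Thus (4) holds with $\Lambda=4$.

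A loss profile is obtained by giving every model the function
$$
f(t)=2\sum_i\lambda_i^216^{-i}\exp\{-t16^{-i}/9\}\,\mathbf 1\{t\le T\}.
$$
Its integral is at most $C(1+\sum_{16^i\le T}\lambda_i^2)$.

Conversely, take any loss profile and any $i$ with $16^i\le T$. By (5) at $t=16^i$, each prefix of length $i-1$ has a choice of next digit such that all continuations $b$ satisfy $f_b(16^i)\ge c\lambda_i^216^{-i}$. Otherwise, one violating continuation of each digit would contradict (5). Choosing these digits in turn produces a model with $F_b\ge c\sum_{16^i\le T}\lambda_i^2$.

By Theorem 4,
$$
1+\mathcal V(T)\asymp1+\sum_{i\le\log_{16}T}\lambda_i^2,
$$
and complete learning is possible exactly when $\sum_i\lambda_i^2<\infty$. The choices $\lambda_i=1$, $i^{-1/2}$ and $i^{-1}$ give minimax regret of order $\log T$, $\log\log T$ and $1$. In the last case, a family with uncountably many optimal prices is learned at a finite total cost.

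## VII. Conclusion

For regular demand models, the possibility of complete learning is determined by the optimal prices and the demands at those prices, through the inequalities (5). Whenever complete learning is possible, the randomized version of the likelihood ratio policy achieves it. Exploration prices can reduce the cost of learning exponentially, but no further, and they cannot turn an infinite cost into a finite one. The prior in the non-Bayesian results comes from a fixed-point argument, and we have not addressed its computation.

## Appendix: Proof of Theorem 2

We assume (4) and take $\mathcal P\subseteq[0,1]^k$. Theorem 2 follows at once from the next two lemmas. The first does not require $\Theta$ to be finite.

**Lemma 7.** *If $S_\theta=S^a_\theta(T)$ is finite for all $\theta$, there is a loss profile with $F_\theta\le C\Lambda^2S_\theta$.*

*Proof.* We convert $a$ into an estimator for an i.i.d. experiment. Put $\gamma=1-M\kappa/2\ge1/2$. In period $t$, the experiment reveals two independent observations:

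- an outcome $u_t$ with law $\tilde y_\theta=(y_\theta-\frac\kappa2\mathbf 1)/\gamma$;
- a vector $v_t\in\{0,1\}^k$ of independent bits with mean $(\mathbf 1+x_\theta)/3$.

For an outcome $u$, define the probability vector $q_u(o)=\gamma\mathbf 1\{o=u\}+\kappa/2$. Its average over $u\sim\tilde y_\theta$ is $y_\theta$.

Consider two laws for the sequence $(p_t,u_t,o_t,v_t)$. In both, $a$ chooses $p_t$ from $(p_s,o_s)_{s<t}$, and $u_t\sim\tilde y_\theta$ independently.

- Under $Q_\theta$, we draw $o_t\sim q_{u_t}$, and $v_t$ has mean $(\mathbf 1+p_t)/3$.
- Under $P_\theta$, the vector $v_t$ has mean $(\mathbf 1+x_\theta)/3$. With $w_t=\rho_\theta(p_t)-y_\theta$, we draw $o_t\sim q_{u_t}+w_t$ if $\|w_t\|\le\kappa/2$, and $o_t\sim\rho_\theta(p_t)$ otherwise.

Under $P_\theta$, the sequence $(p_t,o_t)$ is an ordinary run of $a$, and $(u_t,v_t)$ is the i.i.d. experiment. The conditional divergence for $o_t$ is at most $2\|w_t\|^2/\kappa^2$ when $\|w_t\|\le\kappa/2$, and at most $\log(2/\kappa)\le C\|w_t\|^2$ otherwise. For $v_t$ it is at most $CD(p_t,x_\theta)^2$. Hence $I(P_\theta\|Q_\theta)\le CS_\theta$ over any finite number of periods up to $T$.

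Define
$$
\hat x_t=3\,\mathbb E_{Q_\theta}\big[v_t\mid(u_s,v_s)_{s<t}\big]-\mathbf 1 .
$$
This estimator does not depend on $\theta$, since $\theta$ enters $Q_\theta$ only through the law of the $u_s$. Pass to the marginals on $(u_t,v_t)$, and apply the chain rule and Pinsker's inequality. We obtain
$$
\sum_{t\le T}\mathbb E_{P_\theta}\|\hat x_t-x_\theta\|^2\le CS_\theta .
$$

By (1) and (4), the divergence between $\theta$ and $\theta'$ for one period of the experiment is at most
$$
C(\|y_\theta-y_{\theta'}\|^2+\varepsilon^2)\le C_2\Lambda^2d^2
$$
for some constant $C_2\ge1$. Repeat the construction of $m_\theta$ and the proof of (B1) in Lemma 1, with $\hat x_s$ in place of $p_s$ and $A=2C_2\Lambda^2$. This time $2I\le td^2$. So either $\varepsilon^2\le m_\theta(t)$ or $\varepsilon^2\le2e^{td^2}m_{\theta'}(t)$, and $\int m_\theta\le CAS_\theta$. Take $f_\theta=2m_\theta$. ∎

**Lemma 8.** *For finite $\Theta$ and any loss profile, $B(\mu,T)\le C\Lambda^C\big(1+\sum_\theta\mu(\theta)F_\theta\big)$.*

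*Proof.* By Lemma 3, it suffices to bound $K$. At each scale $r$, Lemma 5 applies to $\Theta$ with $J=(8r/\eta)^k$. Thus each model occurs in at most $C\Lambda^C$ entries per scale. Put $\beta=(19Lr)^2$. The scales with $\beta T<1/2$ contribute at most $1$ in total.

Consider an entry $(V,V')$ at any other scale. By symmetry we may name the sets so that $Z=\mu(V')/\mu(V)\ge1$. Put
$$
\tau=\min\Big\{T,\frac{1+\log Z}{2\beta}\Big\}\ge\frac1{2\beta}.
$$
By Lemma 4 and the trivial bound $T\mu(V)$, the entry contributes at most
$$
C\Lambda^2r^2\mu(V)\,\tau\le C\Lambda^2\int_{1/(4\beta)}^\tau r^2\mu(V)\,dt .
$$

Fix $t$ in this range. If some $\theta\in V$ has $f_\theta(t)<r^2/32$, then (5) and Lemma 5(c) give $f_{\theta'}(t)\ge e^{-\beta t}r^2/32$ for every $\theta'\in V'$. Also $\mu(V)\le e^{1-2\beta t}\mu(V')$, because $t\le\tau$. Whether or not such a $\theta$ exists, it follows that
$$
r^2\mu(V)\le\sum_{\theta\in V}\mu(\theta)\,r^2\,\mathbf 1\{r^2\le32f_\theta(t)\}+32e^{1-\beta t}\sum_{\theta\in V'}\mu(\theta)f_\theta(t).
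$$

For fixed $t$ and $\theta$, the sums over scales satisfy
$$
\sum_rr^2\,\mathbf 1\{r^2\le32f_\theta(t)\}\le43f_\theta(t),\qquad\sum_{r:\ \beta t\ge1/4}e^{-\beta t}\le2 .
$$
Summing over entries and scales, and integrating over $t$, gives $K\le1+C\Lambda^C\sum_\theta\mu(\theta)F_\theta$. ∎
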